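# The Noise Cost of Speed in the APC Algorithm: Exact Trade-offs and the Benefit of Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accelerated projection-based consensus (APC) algorithm gives every normalized equation the same weight. This can speed up convergence, but under noise it moves the limit away from the least-squares estimate. We ask how much accuracy a given speed-up must cost, and which weights the server should use. For many agents, each holding one correlated complex Gaussian equation, we determine three exact trade-off curves. A large reduction of the condition number by a factor $g$ inflates the error variance at least by order $e^g/g^2$ for standard APC, and by about $4g/9$ for the best nonnegative weights computed from the row norms. If negative weights are allowed, the sharp bound is only $1+(1-1/g)^2<2$. We also determine the cost on the least favorable covariance of effective rank $r$. It is $\exp\Theta(rg)$ for nonnegative weights and, when $g\ge r^2$, $\exp\Theta((rg)^{1/3})$ for signed weights.

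**Index Terms**—Linear equations, distributed algorithms, preconditioning, statistical efficiency, performance analysis.

## I. Introduction

The APC algorithm of Azizan-Ruhi, Lahouti, Avestimehr and Hassibi [1] solves $\mathbf{Ax}=\mathbf y$ with one server and many agents. Its rate depends on the condition number of the average $\mathbf X$ of the agents' projection matrices. It was suggested in [1] that $\mathbf X$ is much better conditioned than $\mathbf A^H\mathbf A$, and the two matrices were compared through subspace angles in [2]. Zhang, Xue, Qi and Wang [3] added measurement noise, in a complex model with one equation per agent. They discuss the speed and the limiting error separately.

Row weighting has also been studied outside APC. Normalizing elliptically distributed rows brings the covariance eigenvalues closer together [4], and a related comparison is known for normalized LMS filters [5]. Row sampling distributions trade transient error against steady-state error in stochastic gradient methods [6], [7]. Nonnegative row weights that nearly minimize the condition number are computed in [8], which also describes noise models where reweighting is harmless. To our knowledge, none of these works determines the least variance compatible with a prescribed condition number under white noise.

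In APC, however, the server's averaging weights fix both the speed and the limiting error. This paper finds the exchange rate between the two. Let $g$ be the gain in conditioning over least squares, and let $\nu$ be the inflation of the error variance (Definition 1). For weights computed from the row norms and for large $g$, the smallest possible $\nu$ is as follows.

| Weights | Most favorable covariance (Theorems 1, 2) | Least favorable covariance of effective rank at most $r$ (Theorem 4) |
|---|---|---|
| Uniform (standard APC) | $\sim e^{g+\gamma_E}/g^2$ | gain $g$ is unattainable |
| Nonnegative | $\sim 4g/9$ | $\exp\Theta(rg)$ |
| Signed | $1+(1-1/g)^2$ | $\exp\Theta((rg)^{1/3})$ if $g\ge r^2$ |

Nonnegative weights cannot avoid a cost linear in $g$ even if they are chosen with knowledge of the whole matrix, as in [8] (Theorem 3). On some covariances, negative weights reduce the condition number to its square root while only doubling the variance (Corollary 1).

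*Notations*: We write $\kappa(\cdot)$ for the condition number, $x_+=\max(x,0)$, and $\gamma_E$ for Euler's constant. The letter $Y$ denotes an exponential variable of mean one. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Model

Let $\mathbf y=\mathbf A\mathbf x^*+\tilde{\mathbf w}$, with $\mathbf A\in\mathbb C^{M\times s}$ and $s\ge2$. Agent $\ell$ holds the row $\mathbf A_\ell$ and the entry $y_\ell$. Put $Z_\ell=\|\mathbf A_\ell\|_2^2$ and $\mathbf P_\ell^\perp=\mathbf I-\mathbf A_\ell^H\mathbf A_\ell/Z_\ell$.

The server uses real weights $c_\ell$ with $\sum_\ell c_\ell=1$. From $\mathbf x_\ell(0)=\mathbf A_\ell^Hy_\ell/Z_\ell$ and $\bar{\mathbf x}(0)=\sum_\ell c_\ell\mathbf x_\ell(0)$, the iteration is

$$
\begin{aligned}
\mathbf x_\ell(t+1)&=\mathbf x_\ell(t)+\gamma\mathbf P_\ell^\perp(\bar{\mathbf x}(t)-\mathbf x_\ell(t)),\\
\bar{\mathbf x}(t+1)&=\eta\sum_\ell c_\ell\mathbf x_\ell(t+1)+(1-\eta)\bar{\mathbf x}(t).
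\end{aligned}\tag{1}
$$

Standard APC has $c_\ell=1/M$. Define $\mathbf D=\operatorname{diag}(c_\ell/Z_\ell)$ and $\mathbf X=\mathbf A^H\mathbf{DA}$. We require $\mathbf X$ to be positive definite, but individual weights may be negative.

*Remark 1*: Since $\operatorname{tr}\mathbf X=1$, its extreme eigenvalues $\theta_{min},\theta_{max}$ lie in $(0,1]$. We may therefore use the parameters of [3]:

$$
\gamma,\eta=\frac{2(1+\sqrt{\theta_{max}\theta_{min}})\mp2\sqrt{(1-\theta_{max})(1-\theta_{min})}}{(\sqrt{\theta_{max}}+\sqrt{\theta_{min}})^2}.
$$

With $\alpha=(\sqrt{\kappa(\mathbf X)}-1)/(\sqrt{\kappa(\mathbf X)}+1)$, they satisfy

$$
(\gamma-1)(\eta-1)=\alpha^2,\quad \gamma\eta\theta_{max}=(1+\alpha)^2,\quad \gamma\eta\theta_{min}=(1-\alpha)^2.\tag{2}
$$

The vectors $\mathbf A_\ell^H$ are independent $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. The noise is independent of $\mathbf A$, with mean zero and covariance $P_n\mathbf I$; it need not be Gaussian. After a unitary change of variables and a rescaling,

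$$
\boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s),\qquad 1=\sigma_1\ge\dots\ge\sigma_s>0.
$$

We assume $\kappa:=1/\sigma_s>1$. The *effective rank* is $\operatorname{tr}\boldsymbol\Sigma$.

The entries of a generic row have squared moduli $\sigma_jY_j$, where the $Y_j$ are independent copies of $Y$. Its squared norm is $Z=\sum_j\sigma_jY_j$, and

$$
\phi(u):=\mathbb Ee^{-uZ}=\prod_j(1+u\sigma_j)^{-1}.
$$

We write $\mathbb E_j[\,\cdot\,]=\mathbb E[Y_j\,\cdot\,]$. This is expectation under a probability measure for which the $Y_i$ with $i\ne j$ remain independent copies of $Y$.

A *rule* is a real measurable function $f$, and it prescribes $c_\ell\propto Z_\ell f(Z_\ell)$. We abbreviate $f(Z)$ to $f$ and always require

$$
\mathbb E[Zf^2]<\infty,\qquad \theta_j:=\sigma_j\mathbb E_jf>0\quad(1\le j\le s).
$$

Standard APC is the rule $f(z)=1/z$.

## III. Analysis

We first identify the rate and the limit of (1), and then relate them. All proofs are in the Appendix.

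*Lemma 1*: Let $\hat{\mathbf x}=\mathbf x^*+\mathbf X^{-1}\mathbf A^H\mathbf D\tilde{\mathbf w}$. Then

$$
\|\bar{\mathbf x}(t)-\hat{\mathbf x}\|_2\le(2t+1)\alpha^t\|\bar{\mathbf x}(0)-\hat{\mathbf x}\|_2 .
$$

For uniform weights, the limiting error in [3, Theorem 3] has an extra factor $1/(1+\eta)$. That factor should be absent: for square $\mathbf A$, the limiting error is $\mathbf A^{-1}\tilde{\mathbf w}$.

Fix a rule and let $M\to\infty$. Off-diagonal expectations vanish by phase symmetry, so the strong law of large numbers gives, almost surely,

$$
\mathbf X\to\frac{\operatorname{diag}(\theta_j)}{\sum_j\theta_j},\qquad
\frac M{P_n}\operatorname{Cov}(\hat{\mathbf x}\mid\mathbf A)\to\operatorname{diag}(V_j),\qquad
V_j=\frac{\sigma_j\mathbb E_jf^2}{\theta_j^2}.
$$

The rule $f=1$ gives ordinary least squares, with $\theta_j=\sigma_j$ and $V_j=1/\sigma_j$. It is our baseline.

*Definition 1*: Let $\kappa_f=\max_j\theta_j/\min_j\theta_j$. The *gain* and the *noise inflation* of $f$ are

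$$
g(f)=\frac{\kappa-1}{\kappa_f-1}\in(0,\infty],\qquad \nu(f)=\sigma_s\max_jV_j.
$$

Thus $\nu$ is the worst-direction mean square error (MSE) relative to that of least squares. To interpret $g$, note that $\sinh(\frac12\ln\frac1\alpha)=(\kappa(\mathbf X)-1)^{-1/2}$. A gain $g\ge1$ therefore divides the asymptotic number of rounds by at most $\sqrt g$, and by nearly $\sqrt g$ when $\kappa_f$ is large.

The next lemma turns a gain into moment constraints on the rule.

*Lemma 2*: Let $F=f(Z)/\mathbb E_sf$, so that $\mathbb E_sF=1$ and $\mathbb E_sF^2=\sigma_sV_s\le\nu(f)$.

(a) If $\sigma_j>\sigma_s$, then

$$
\mathbb E_s[FY_j]=\frac{\theta_j/\theta_s-1}{\sigma_j/\sigma_s-1},\qquad
|\mathbb E_s[FY_j]|\le\frac{1-\sigma_s}{g(f)(\sigma_j-\sigma_s)}.
$$

(b) Let $J\subseteq\{1,\dots,s-1\}$ index distinct eigenvalues, and put $L_j=\prod_{i\in J\setminus\{j\}}\sigma_i/(\sigma_i-\sigma_j)$. Then

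$$
\mathbb E_s\Big[F\prod_{j\in J}(1-Y_j)\Big]=1-\sum_{j\in J}L_j\,\mathbb E_s[FY_j].
$$

We now define three curves for $g>1$. With $I(a)=\int_0^\infty e^{-au}(1+u)^{-1}du$ and $G_\lambda=(\lambda-Y)_+$, set

$$
\Phi_{\rm APC}(g)=\frac{1-aI(a)}{aI(a)^2},\quad\text{where}\quad g=\frac{I(a)}{1-aI(a)},\tag{3}
$$

$$
\Phi_+(g)=\frac{\mathbb EG_\lambda^2}{(\mathbb EG_\lambda)^2},\quad\text{where}\quad g=\frac{\mathbb EG_\lambda}{\mathbb E[YG_\lambda]},\tag{4}
$$

$$
\Phi_\pm(g)=1+(1-1/g)^2.\tag{5}
$$

The parameters $a,\lambda>0$ are uniquely determined by $g$, as the proofs show.

***Theorem 1 (Standard APC)***: For $f(z)=1/z$ and every $\boldsymbol\Sigma$,

$$
1<g(f)\le\frac{\operatorname{tr}\boldsymbol\Sigma}{\operatorname{tr}\boldsymbol\Sigma-1},\qquad \nu(f)>\Phi_{\rm APC}(g(f)).
$$

Every point of the curve (3) is a limit of pairs $(g(f),\nu(f))$. Moreover, $\Phi_{\rm APC}(g)\sim e^{g+\gamma_E}/g^2$ as $g\to\infty$.

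Standard APC thus gains much only when one direction carries nearly all the energy, and it then pays exponentially in the gain. To do better, consider the affine rules

$$
f_b(z)=1-b(z-\operatorname{tr}\boldsymbol\Sigma),\qquad 0<b<1,
$$

which give negative weight to the longest rows. Under $\mathbb E_j$, the variable $Z$ has mean $\operatorname{tr}\boldsymbol\Sigma+\sigma_j$ and variance $\operatorname{tr}\boldsymbol\Sigma^2+\sigma_j^2$. Hence

$$
\theta_j=\sigma_j(1-b\sigma_j),\qquad
\sigma_jV_j=1+\frac{b^2(\operatorname{tr}\boldsymbol\Sigma^2+\sigma_j^2)}{(1-b\sigma_j)^2}.\tag{6}
$$

Let $\boldsymbol\Sigma_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, with $s$ fixed.

***Theorem 2 (Optimal Rules)***: Let $g>1$. For every $\boldsymbol\Sigma$ and every rule with $g(f)\ge g$:

(a) $\nu(f)\ge\Phi_\pm(g)$.

(b) If $f\ge0$, then $\nu(f)\ge\Phi_+(g)$. Here $\Phi_+(g)\sim4g/9$ as $g\to\infty$.

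Both curves are sharp. On $\boldsymbol\Sigma_\varepsilon$ with $\varepsilon\to0$, the pair $(g(f),\nu(f))$ tends to $(g,\Phi_\pm(g))$ for $f=f_{1-1/g}$, and to $(g,\Phi_+(g))$ for $f(z)=(\lambda-z)_+$.

Since $\Phi_\pm<2$, the gain can be unbounded while the cost stays bounded. The next result locates the limit of this effect.

*Corollary 1 (Square-Root Law)*: Every rule on every $\boldsymbol\Sigma$ satisfies

$$
\kappa_f\ge\frac{\sqrt{\kappa-1}}{4\nu(f)}.
$$

On $\boldsymbol\Sigma_\varepsilon$ with $\varepsilon\to0$, the rule $f_{1-\sqrt\varepsilon}$ has $\kappa_f\sim\sqrt\kappa$ and $\nu\to2$. On the same family, standard APC has $\kappa_f\sim\kappa/\ln\kappa$ and $\nu\ge(1-o(1))\kappa/((s-1)\ln^2\kappa)$.

Giving a server with nonnegative weights more information does not let it match this.

***Theorem 3 (Arbitrary Nonnegative Weights)***: For each $M$, let the weights $c_\ell\ge0$ be any functions of $\mathbf A$ and $\boldsymbol\Sigma$. Fix $K\ge1$. Almost surely, if $\kappa(\mathbf X)\le K$ for all large $M$, then

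$$
\liminf_{M\to\infty}\frac{M\sigma_s}{P_n}\lambda_{max}\big(\operatorname{Cov}(\hat{\mathbf x}\mid\mathbf A)\big)\ge\frac{3\kappa}{16K}.
$$

We turn to general spectra. By (6), an affine rule replaces $\boldsymbol\Sigma$ by $\boldsymbol\Sigma-b\boldsymbol\Sigma^2$. It therefore applies a polynomial preconditioner [9] without using an extra round. The next lemma extends this to rational preconditioners of any degree.

*Lemma 3*: For every $\boldsymbol\Sigma$, integer $n\ge2$ and $\tau>0$, there is an explicit bounded rule with

$$
\kappa_f-1\le\frac{4(\kappa+\tau)}{n^2(1+\tau)},
$$

$$
\max_j\sigma_jV_j\le4(1+\tau)^2\Big(12+\frac{12}\tau\Big)^{2n}\exp\frac{9\tau^2\operatorname{tr}\boldsymbol\Sigma}{4(1+\tau)}.
$$

Define the worst-case cost of a gain $g$ by

$$
\nu_\pm(g,r)=\sup_{\boldsymbol\Sigma}\ \inf\{\nu(f):g(f)\ge g\}.
$$

The supremum runs over all dimensions and all $\boldsymbol\Sigma$ with $\operatorname{tr}\boldsymbol\Sigma\le r$ and $\kappa\ge g$. Define $\nu_+(g,r)$ in the same way, using nonnegative rules only.

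***Theorem 4 (Least Favorable Covariance)***: For all $r\ge2$ and $g\ge512$,

$$
\ln\nu_+(g,r)=\Theta(rg),\qquad
\ln\nu_\pm(g,r)=\begin{cases}\Theta\big(\sqrt g\,\ln(2r/\sqrt g)\big),&g\le r^2,\\[2pt] \Theta\big((rg)^{1/3}\big),&g\ge r^2.\end{cases}
$$

The same holds if $\nu(f)$ is replaced by the total MSE ratio $\sum_jV_j/\sum_j\sigma_j^{-1}$.

In particular, the cost of a fixed speed-up is exponential in the effective rank for nonnegative rules, and polynomial for signed rules.

## IV. Numerical Results

The table evaluates the large-$M$ formulas for $\boldsymbol\Sigma=\operatorname{diag}(1,10^{-4})$. Its entries come from (6), (8) and (11), not from simulation. The quantity $1/\ln(1/\alpha)$ is the asymptotic number of rounds needed to reduce the transient by a factor $e$.

| Rule | $\kappa_f$ | $1/\ln(1/\alpha)$ | $\nu$ |
|---|---|---|---|
| Least squares | 10000 | 50.0 | 1 |
| Standard APC | 1217 | 17.4 | 148 |
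| $e^{-7.225z}$ | 1217 | 17.4 | 4.38 |
| Affine, $b=0.8783$ | 1217 | 17.4 | 1.77 |
| $e^{-99.99z}$ | 100 | 5.0 | 50.7 |
| Affine, $b=0.99$ | 100 | 5.0 | 1.98 |

The last rule gives negative weight to about 13% of the agents. It is 3.5 times as fast as standard APC, and its variance is about 75 times smaller.

## V. Conclusion

We have determined the noise cost of accelerating APC through its averaging weights: exactly on the most favorable covariances, and up to constants in the exponent on the least favorable ones. Negative weights change the order of the cost in both cases.

The results concern iteration (1), with one complex Gaussian equation per agent and $M\to\infty$. They are not lower bounds for other protocols. The proposed rules use the eigenvalues of $\boldsymbol\Sigma$, but not its eigenvectors. Finite-$M$ guarantees and agents with several equations are not treated.

## Appendix: Proofs of Main Results

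*Proof of Lemma 1*: The update preserves $\mathbf A_\ell\mathbf x_\ell(t)=y_\ell$, so $\mathbf P_\ell^\perp\mathbf x_\ell(t)=\mathbf x_\ell(t)-\mathbf x_\ell(0)$. Also $\sum_\ell c_\ell\mathbf x_\ell(0)=\mathbf X\hat{\mathbf x}$. Put $\mathbf e(t)=\bar{\mathbf x}(t)-\hat{\mathbf x}$ and $\mathbf d(t)=\sum_\ell c_\ell\mathbf x_\ell(t)-\hat{\mathbf x}$. Then

$$
\mathbf d(t+1)=(1-\gamma)\mathbf d(t)+\gamma(\mathbf I-\mathbf X)\mathbf e(t),\qquad
\mathbf e(t+1)=\eta\mathbf d(t+1)+(1-\eta)\mathbf e(t).
$$

Eliminating $\mathbf d$ and setting $\mathbf e(-1)=\mathbf e(0)$ gives the heavy-ball recursion

$$
\mathbf e(t+1)=\big((1+\alpha^2)\mathbf I-\gamma\eta\mathbf X\big)\mathbf e(t)-\alpha^2\mathbf e(t-1).
$$

The case $\alpha=0$ is immediate. Otherwise, write the matrix in parentheses as $2\alpha\mathbf Q$. By (2), $\mathbf Q$ is Hermitian with spectrum in $[-1,1]$. In terms of Chebyshev polynomials of the second kind,

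$$
\mathbf e(t)=\alpha^t\big(U_t(\mathbf Q)-\alpha U_{t-1}(\mathbf Q)\big)\mathbf e(0).
$$

The bound $|U_t|\le t+1$ on $[-1,1]$ finishes the proof. ∎

*Proof of Lemma 2*: For any index set $S$,

$$
\mathbb E\Big[e^{-uZ}\prod_{j\in S}Y_j\Big]=\phi(u)\prod_{j\in S}(1+u\sigma_j)^{-1}.
$$

We use the partial fraction identities

$$
\frac{\sigma_j}{1+u\sigma_j}-\frac{\sigma_k}{1+u\sigma_k}=\frac{\sigma_j-\sigma_k}{(1+u\sigma_j)(1+u\sigma_k)},\qquad
\prod_{j\in J}\frac{u\sigma_j}{1+u\sigma_j}=1-\sum_{j\in J}\frac{L_j}{1+u\sigma_j}.
$$

By uniqueness of the Laplace transform, they give, for $j\neq k$,

$$
\mathbb E[\sigma_jY_j-\sigma_kY_k\mid Z]=(\sigma_j-\sigma_k)\,\mathbb E[Y_jY_k\mid Z],\tag{7}
$$

$$
\mathbb E\Big[Y_s\prod_{j\in J}(1-Y_j)\,\Big|\,Z\Big]=\mathbb E\Big[Y_s\Big(1-\sum_{j\in J}L_jY_j\Big)\,\Big|\,Z\Big].
$$

Take $k=s$, multiply by $F$, and take expectations. All terms are integrable because $\mathbb E_sF^2<\infty$. This proves both identities. The inequality in (a) follows from $|\theta_j/\theta_s-1|\le\kappa_f-1$. ∎

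*Proof of Theorem 1*: Put

$$
\psi(u)=(1+u\sigma_s)^{-1}\prod_{j\ge2}(1+u\sigma_j)^{-1},\qquad B_k=\int_0^\infty\frac{\psi(u)}{(1+u)^k}\,du.
$$

The function $\psi$ is integrable and strictly log-convex, with $\psi(0)=1$. Writing $z^{-1}=\int_0^\infty e^{-uz}du$ and $z^{-2}=\int_0^\infty ue^{-uz}du$ gives integral formulas of the type used in [4]:

$$
\mathbb E_sf=B_1,\qquad \mathbb E_s[fY_1]=B_2,\qquad \mathbb E_sf^2=B_0-B_1.
$$

Since $f>0$, (7) shows that the $\theta_j$ are ordered like the $\sigma_j$. Thus $\kappa_f=\theta_1/\theta_s$, and Lemma 2 gives

$$
g(f)=\frac{B_1}{B_2}>1,\qquad \sigma_sV_s=\frac{B_0-B_1}{B_1^2}.\tag{8}
$$

We have $-\psi'/\psi\ge(\operatorname{tr}\boldsymbol\Sigma-1)/(1+u)$. Integration by parts yields

$$
B_2=\int_0^\infty\frac{-u\,\psi'(u)}{1+u}\,du\ge(\operatorname{tr}\boldsymbol\Sigma-1)(B_1-B_2),
$$

which is the upper bound on the gain.

For the function $e^{-au}$, the integrals corresponding to $B_0,B_1,B_2$ are $1/a$, $I(a)$ and $1-aI(a)$. The ratio defining $g$ in (3) is the mean of $1+u$ under the density proportional to $e^{-au}(1+u)^{-2}$. Its derivative in $a$ is minus a variance, and it decreases from $\infty$ to $1$.

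Choose $a$ so that this ratio equals $g(f)$, and put $C=B_1/I(a)$. Then $\Delta=\psi-Ce^{-au}$ is orthogonal to $(1+u)^{-1}$ and $(1+u)^{-2}$. It is therefore orthogonal to $q(u)/(1+u)^2$ for every affine $q$.

We now use the classical sign-change argument [10]. The orthogonality forces $\Delta$ to change sign at least twice. On the other hand, $\Delta$ has the sign of the strictly convex function $\ln\psi+au-\ln C$. So it has exactly two zeros $0<u_1<u_2$, and is positive outside $[u_1,u_2]$. In particular $\Delta(0)>0$, which means $C<1$. Moreover,

$$
B_0-\frac Ca=\int_0^\infty\Delta\,du=\int_0^\infty\Delta(u)\frac{(u-u_1)(u-u_2)}{(1+u)^2}\,du>0.
$$

By (8),

$$
\nu(f)>\frac{C(1/a-I(a))}{C^2I(a)^2}>\Phi_{\rm APC}(g(f)).
$$

For sharpness, take $\sigma_2=\dots=\sigma_s=a/(s-1)$ and let $s\to\infty$. Then $\psi\to e^{-au}$, and both $\psi$ and $\phi$ are dominated by $(1+au/2)^{-2}$. Thus the pair (8) converges to the point (3). Also $\sigma_sV_1\to0$, because $\mathbb E_1f^2\le\int_0^\infty\phi\le2/a$ and $\theta_1\to1-aI(a)>0$.

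Finally, as $a\to0$ we have $I(a)=\ln(1/a)-\gamma_E+o(1)$. Hence $g=I(a)+o(1)$ and $\Phi_{\rm APC}\sim1/(ag^2)\sim e^{g+\gamma_E}/g^2$. ∎

*Proof of Theorem 2*: Lemma 2 gives $\mathbb E_sF=1$ and $\mathbb E_s[FY_1]\le1/g$. The functions $1$ and $1-Y_1$ are orthonormal under $\mathbb E_s$, so Bessel's inequality proves (a).

For (b), the densities proportional to $(\lambda-y)_+e^{-y}$ increase with $\lambda$ in likelihood-ratio order. Their means increase strictly and continuously from $0$ to $1$, so (4) determines $\lambda$. Let $G=(\lambda-Y_1)_+$. Then

$$
\mathbb EG^2=\mathbb E[(\lambda-Y_1)G]=(\lambda-1/g)\,\mathbb EG.
$$

Since $F\ge0$,

$$
\mathbb E_s[FG]\ge\mathbb E_s[F(\lambda-Y_1)]\ge\lambda-1/g=\frac{\mathbb EG^2}{\mathbb EG}.
$$

Cauchy–Schwarz now gives $\mathbb E_sF^2\ge\Phi_+(g)$. As $\lambda\to0$, we have $\mathbb EG\sim\lambda^2/2$, $\mathbb E[Y_1G]\sim\lambda^3/6$ and $\mathbb EG^2\sim\lambda^3/3$. Thus $g\sim3/\lambda$ and $\Phi_+\sim4g/9$.

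Sharpness in (a) follows from (6). For (b), note that $Z\to Y_1$ as $\varepsilon\to0$. Dominated convergence gives $\mathbb E_sf\to\mathbb EG$, $\mathbb E_sf^2\to\mathbb EG^2$, $\mathbb E_1f\to\mathbb E[Y_1G]$ and $\sigma_sV_1\to0$. ∎

*Proof of Corollary 1*: Multiplying (7) by $f^2$ gives $\mathbb E_1f^2\ge(1-\sigma_s)\mathbb E_s[f^2Y_1]$. Since $\theta_1\le\kappa_f\theta_s$,

$$
\nu\ge\sigma_sV_1\ge\frac{\kappa-1}{\kappa_f^2}\,\mathbb E_s[F^2Y_1].
$$

Split $\mathbb E_sF=1$ according to whether $Y_1\le\delta$. This event has probability at most $\delta$, so Cauchy–Schwarz gives

$$
1\le\sqrt{\nu\delta}+\sqrt{\mathbb E_s[F^2Y_1]/\delta}.
$$

Taking $\delta=1/(4\nu)$ yields $\mathbb E_s[F^2Y_1]\ge1/(16\nu)$, which proves the general bound.

The claim for the affine rule follows from (6). For standard APC, use (8) with $\psi=(1+\varepsilon u)^{-s}$. Here $B_0=\kappa/(s-1)$, $B_1\sim\ln\kappa$ and $B_2\to1$. ∎

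*Proof of Theorem 3*: Let $\mathbf v_j$ be the coordinate vectors, $\mathbf z=\mathbf X^{-1}\mathbf v_s$ and $\mathbf h=\mathbf{DAz}$. Then $\operatorname{Var}(\hat x_s\mid\mathbf A)=P_n\|\mathbf h\|_2^2$ and $\mathbf h^H\mathbf A\mathbf v_s=1$. Because $\mathbf D$ is nonnegative, Cauchy–Schwarz gives

$$
\sum_\ell|h_\ell||A_{\ell1}|\le(\mathbf z^H\mathbf{Xz})^{1/2}(\mathbf v_1^H\mathbf X\mathbf v_1)^{1/2}\le\sqrt K.
$$

Consequently,

$$
\frac12\le\sum_\ell|h_\ell|\Big(|A_{\ell s}|-\frac{|A_{\ell1}|}{2\sqrt K}\Big)
\le\|\mathbf h\|_2\Big[\sum_\ell\Big(|A_{\ell s}|-\frac{|A_{\ell1}|}{2\sqrt K}\Big)_+^2\Big]^{1/2}.
$$

The last sum has independent, identically distributed terms that do not involve the weights. Put $\mu^2=\kappa/(4K)$. The density of $\sqrt{Y_1}$ at $x$ is at most $2x$, so each term has mean

$$
\sigma_s\,\mathbb E\big(\sqrt{Y_s}-\mu\sqrt{Y_1}\big)_+^2\le\sigma_s\frac{\mathbb EY_s^2}{6\mu^2}=\frac{4K\sigma_s}{3\kappa}.
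$$

The strong law of large numbers completes the proof. ∎

*Proof of Lemma 3*: We choose a polynomial and represent it as an expectation, a device familiar from the estimation of nonsmooth functionals [11].

Let $\xi_k=\sin^2(k\pi/n)$, and consider the Fejér polynomial

$$
R(x)=\prod_{k=1}^{n-1}\Big(1-\frac x{\xi_k}\Big),\qquad R(\sin^2\omega)=\frac{\sin^2n\omega}{n^2\sin^2\omega}.
$$

Recall that $\prod_k\xi_k=n^2/4^{n-1}$ and $N:=\sum_k\xi_k^{-1}=(n^2-1)/3\ge n^2/4$. On $[0,\xi_1]$ we have $R(x)\le e^{-Nx}$. On $[\xi_1,1]$ we have $R(x)\le1/(n^2x)$, and $n^2x\ge1+Nx$ there because $\xi_1\ge4/n^2$. Therefore

$$
\frac{Nx}{1+Nx}\le1-R(x)\le1\qquad(0\le x\le1).\tag{9}
$$

Write $1-R(x)=\sum_{k=1}^{n-1}\rho_kx^k$, and put

$$
p=1+\frac1\tau,\qquad x_j=\frac{(1+\tau)\sigma_j}{1+\tau\sigma_j}\in[\sigma_j,1],\qquad H_u(z)=\frac{e^{-uz}}{\phi(u)}.
$$

Define the rule

$$
f(z)=\frac{1+\tau}{2\pi i}\oint_{|\zeta|=1/2}\ \sum_{k=1}^{n-1}\rho_k\Big(\frac p\zeta\Big)^{k-1}H_{\tau(1-\zeta)}(z)\,\frac{d\zeta}\zeta.\tag{10}
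$$

It is bounded, and it is real by conjugate symmetry. For $u=\tau(1-\zeta)$,

$$
\mathbb E_jH_u=\frac1{1+u\sigma_j}=\frac1{1+\tau\sigma_j}\sum_{k\ge0}\Big(\frac{\zeta x_j}p\Big)^k.
$$

Substitution in (10) gives $\theta_j=1-R(x_j)$, which is positive by (9). The same inequality gives

$$
\kappa_f-1\le\frac1{Nx_s}=\frac{\kappa+\tau}{N(1+\tau)},\qquad \frac{\sigma_j}{\theta_j}\le\frac{1+N\sigma_j}N\le2.
$$

The first of these is the claimed bound on $\kappa_f$.

On the contour, $\operatorname{Re}u\ge\tau/2$ and $|u|\le3\tau/2$. Using $\sigma_i/(1+\tau\sigma_i)\le1/(1+\tau)$, we obtain

$$
\mathbb E_j|H_u|^2\le\frac{\phi(2\operatorname{Re}u)}{|\phi(u)|^2}
=\prod_i\Big(1+\frac{|u|^2\sigma_i^2}{1+2\sigma_i\operatorname{Re}u}\Big)
\le\exp\frac{9\tau^2\operatorname{tr}\boldsymbol\Sigma}{4(1+\tau)}.
$$

The coefficients of $R$ alternate in sign, so

$$
\sum_k|\rho_k|(2p)^{k-1}\le R(-2p)\le\frac{(1+2p)^{n-1}}{\prod_k\xi_k}\le(12p)^n.
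$$

Apply Minkowski's inequality to (10), and use $\sigma_jV_j=(\sigma_j/\theta_j)^2\,\mathbb E_jf^2$. This gives the variance bound. ∎

*Proof of Theorem 4*: We prove the four bounds in turn.

*1) Upper bound for nonnegative rules.* For $f(z)=e^{-\tau z}$ we have $\theta_j=\phi(\tau)\sigma_j/(1+\tau\sigma_j)$. With $\chi(x)=(1+x)^2/(1+2x)\le e^{x/2}$, this gives

$$
g(f)=1+\tau,\qquad \sigma_jV_j=\chi(\tau\sigma_j)\prod_i\chi(\tau\sigma_i).\tag{11}
$$

Taking $\tau=g-1$ yields $\nu(f)\le\max_j\sigma_jV_j\le e^{rg}$.

*2) Lower bound for nonnegative rules.* Let the spectrum consist of $1$, of $k=\lfloor rg/8\rfloor$ copies of $3/g$, and of one sufficiently small $\sigma_s$. Its trace is at most $r$. By Lemma 2(a), a rule of gain at least $g$ has $\mathbb E_s[FY_j]\le1/2$ at each of the $k$ middle indices.

Let $W$ be the sum of these $Y_j$. Since $F$ is a probability density, the inequalities of Jensen and Cauchy–Schwarz give

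$$
e^{-k/4}\le\mathbb E_s[Fe^{-W/2}]\le(\mathbb E_sF^2)^{1/2}\,2^{-k/2}.
$$

Hence $\ln\mathbb E_sF^2\ge k(\ln2-\frac12)$.

*3) Upper bound for signed rules.* If $\tau\le g\le\kappa$, then $\kappa+\tau\le4(\kappa-1)$. The rule of Lemma 3 then has gain at least $n^2(1+\tau)/16$. Choose

$$
(n,\tau)=\begin{cases}\big(\lceil4\sqrt g\,\rceil,\ (\sqrt g/r)^{1/2}\big),&g\le r^2,\\[2pt]
\big(\lceil4(rg)^{1/3}\rceil,\ (g/r^2)^{1/3}\big),&g\ge r^2.\end{cases}
$$

Both choices give gain at least $g$. In the first, $\tau\le1$ and $\tau^2r=\sqrt g$, so the logarithm of the variance bound is $O(\sqrt g\ln(2r/\sqrt g))$. In the second, $\tau\ge1$ and $\tau r=(rg)^{1/3}$, so it is $O((rg)^{1/3})$.

*4) Lower bound for signed rules.* Put

$$
n=\Big\lfloor\min\Big\{\sqrt{g/8},\ (rg/128)^{1/3}\Big\}\Big\rfloor\ge2,\qquad m=\Big\lfloor\frac{rg}{32n^3}\Big\rfloor\ge4.
$$

Let the spectrum consist of $1$, of $m$ copies of $8i^2/g$ for each $i=1,\dots,n$, and of one sufficiently small $\sigma_s$. All eigenvalues are at most $1$, and the trace is at most $1+r/4+\sigma_s\le r$. By Lemma 2(a), a rule of gain at least $g$ has $|\mathbb E_s[FY_j]|\le1/(7i^2)$ for every index $j$ in group $i$.

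Let $J$ contain one index from each group. In Lemma 2(b), the coefficient of the index from group $i$ has modulus

$$
\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2.
$$

It follows that

$$
\mathbb E_s\Big[F\prod_{j\in J}(1-Y_j)\Big]\ge1-\frac27\cdot\frac{\pi^2}6>\frac12.
$$

There are $m^n$ choices of $J$, and the corresponding products are orthonormal under $\mathbb E_s$. Bessel's inequality gives

$$
\mathbb E_sF^2\ge m^n/4\ge m^{n/2}.
$$

If $g\ge r^2$, then $n\ge(rg)^{1/3}/11$, which proves the bound. If $g\le r^2$, then $n\ge\sqrt g/11$ and $m+1>r/\sqrt{2g}$. Hence $2r/\sqrt g<2\sqrt2(m+1)\le m^2$, and the bound follows again.

Finally, consider the total MSE ratio. Both upper bounds control every $\sigma_jV_j$, so they apply to it. The ratio is also at least $\mathbb E_sF^2/(\sigma_s\sum_j\sigma_j^{-1})$. In both lower-bound constructions, this denominator tends to $1$ as $\sigma_s\to0$. ∎
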